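# The Finite-Sample Laws of Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In location estimation we know a density $f$, observe $n$ i.i.d. samples from an unknown shift of it, and want the shift to within $\epsilon$ with probability $1-\delta$. A minimax-optimal estimator is known for every $f$, but how does its error behave? We answer this with no assumption on $f$. Write the minimax error as $\sqrt{2\log(1/\delta)/(n\mathcal I)}$, which defines a finite-sample Fisher information $\mathcal I$. We show that: 1) up to constants, $\mathcal I$ increases with $n$ and decreases with $\log(1/\delta)/n$, and on any finite range of $n$ every such function occurs; 2) at fixed accuracy this characterization is $1+o(1)$-tight, with the error exponent following an arbitrary nondecreasing curve; and 3) after an explicit burn-in, the curve settles at the Chernoff information between shifts of $f$. The main tool is a lossless replacement for the median trick, which applies to any real-valued estimator in any i.i.d. model.

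## 1 Introduction

Let $f$ be a known density on $\mathbb R$, and write $f^{(\mu)}(x)=f(x-\mu)$. The best guarantees for estimating $\mu$ from $n$ i.i.d. samples are described by

$$\delta_f(n,\epsilon)=\inf_{\hat\mu}\sup_\mu\Pr_{x_1,\dots,x_n\sim f^{(\mu)}}\big(|\hat\mu-\mu|>\epsilon\big),\qquad \epsilon_f(n,\delta)=\inf\{\epsilon>0:\delta_f(n,\epsilon)\le\delta\}.$$

For small $\delta$, asymptotic theory predicts $\epsilon_f\approx\sqrt{2\log(1/\delta)/(n\mathcal I)}$, where $\mathcal I$ is the Fisher information. At a given $n$ this can be far off. Smoothed Fisher information [GLPV22] gives valid finite-sample bounds, but smoothing can discard most of what the samples contain. Gupta, Lee, Price and Valiant [GLPV23] singled out the challenge of a $1+o(1)$-tight theory for each distribution, free of smoothing. They then bypassed it by constructing an estimator that attains $\delta_f$ exactly. Their construction does not tell us how $\delta_f$ behaves.

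Two separate effects are at work. Call $r=\log(1/\delta)/n$ the *confidence rate*. If $f$ has a narrow spike of small mass $p$, the samples miss it with probability about $e^{-pn}$, so an estimator can rely on it only when $r<p$. Thus the usable information depends on $r$. If instead $f$ is uniform on an irregular union of many tiny intervals, a few samples fit the pattern in many positions, while enough samples fit it in only one [CV25]. Thus the usable information also depends on $n$ itself. We therefore define the *finite-sample Fisher information* and the *error exponent* by

$$\mathcal I_f(n,r)=\frac{2r}{\epsilon_f(n,e^{-rn})^2},\qquad E_f(n,\epsilon)=\frac1n\log\frac1{\delta_f(n,\epsilon)}.$$

We find two laws that these functions obey for every density, and we show that there are no others.

### 1.1 Our results and techniques

**Characterizing the minimax error** Call a positive function $\mathcal J(n,r)$ *monotone* if it is nondecreasing in $n$ and nonincreasing in $r$. Our first result says that, up to absolute constants, the functions $\mathcal I_f$ are exactly the monotone ones.

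**Theorem 1.1.** *There is an absolute constant $K$ such that the following hold.*

*(a) For every density $f$, if $K/n\le r\le1$, $N\ge3n$ and $1/N\le r'\le r/2$, then*
$$\mathcal I_f(N,r')\ge \mathcal I_f(n,r)/400.$$

*(b) For every monotone $\mathcal J$ and every $N$, there is a density $f$ such that, for all $n\le N$ and $8/n\le r\le1$,*
$$\tfrac12\,\mathcal J(n,2r)\le\mathcal I_f(n,r)\le4\,\mathcal J(n,r/2).$$

At a fixed accuracy, the constants disappear.

**Theorem 1.2.** *(a) For every $\gamma\in(0,\frac12]$ there is $K=O(\gamma^{-3}\log\frac1\gamma)$ such that, for every density $f$, if $N\ge n\ge K$ and $\delta_f(n,\epsilon)\le e^{-K}$, then*
$$E_f(N,\epsilon)\ge(1-\gamma)E_f(n,\epsilon).$$

*(b) For all reals $0<e_2\le\dots\le e_N$ and $\epsilon,\eta>0$, there is a density $f$ with $|E_f(n,\epsilon)-e_n|\le\eta$ for all $2\le n\le N$.*

Both parts (b) concern an arbitrary but finite range of sample sizes. We prove them by starting from a Gaussian and hiding side information in the low-order digits of each sample. This information becomes readable only at prescribed sample sizes and confidence rates.

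**The limit of the curve** We next identify the value to which the exponent rises, and bound how long it takes to get there. Define the Chernoff information between shifts, and its modulus, by

$$C_f(t)=\sup_{0<\lambda<1}-\log\int f(x)^{1-\lambda}f(x-t)^\lambda\,dx,\qquad \omega_f(r)=\tfrac12\sup\{t\ge0:C_f(t)\le r\}.$$

Let $k_f(\eta)$ be the least $k$ such that $f$ is within $L^1$ distance $\eta$ of a mixture of $k$ unimodal densities. It is finite for every $f$ and every $\eta>0$.

**Theorem 1.3.** *For every $\gamma\in(0,\frac12]$ there is $K$ such that the following holds for every density $f$. If $r=\log(1/\delta)/n\le1$ and $\log\frac1\delta\ge K\log\big(3n\,k_f(r/K)\big)$, then*
$$\omega_f\big((1-\gamma)r\big)\le\epsilon_f(n,\delta)\le\omega_f\big((1+\gamma)r\big).$$
*For the lower bound, the second condition can be weakened to $\log\frac1\delta\ge K$.*

So at high confidence, the error of the estimator of [GLPV23] is given by an explicit formula, up to a $1+o(1)$ factor in the confidence rate. No smoothing is involved, and the widths of spikes and edges play no role. As $r\to0$, the formula gives $\sqrt{2r/\mathcal I}$ for regular densities and $r/2$ for $\mathrm{Unif}[0,1]$. By Theorem 1.2(b), some burn-in depending on $f$ is unavoidable.

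**Lossless boosting** The median trick turns failure probability $\delta$ on $n$ samples into roughly $\delta^{N/(2n)}$ on $N$ samples, and it does not apply when $N<2n$. Theorem 1.2(a) needs the full exponent $N/n$ for every $N\ge n$. We obtain it in a black-box way.

**Theorem 1.4.** *For every $\gamma\in(0,\frac12]$ there is $K=O(\gamma^{-3}\log\frac1\gamma)$ with the following property. Let $T:\mathcal X^n\to\mathbb R$ be any statistic, let $N\ge n\ge K$, and let $T_N$ be the output of Algorithm 1. For every distribution $P$ on $\mathcal X$, every interval $J$ and every $L\ge K$,*
$$\Pr_{P^n}(T\notin J)\le e^{-L}\quad\Longrightarrow\quad\Pr_{P^N}(T_N\notin J)\le e^{-(1-\gamma)LN/n}.$$

The algorithm does not know $P$, $J$ or $L$. Gaussian mean estimation shows that the factor $N/n$ cannot be improved.

It follows that the law in Theorem 1.2(a) holds for every real parameter in every i.i.d. model. Together with Theorem 1.2(b), this makes one-dimensional location estimation *universal*. Take any such estimation problem, and any finite range of $n\ge K$ on which its minimax failure probability lies in $(0,e^{-K}]$. Then some location problem has the same error exponents on that range, to within a $1+O(\gamma)$ factor.

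## 2 Related work

The closest work is by Compton and Valiant [CV25]. For known unimodal $f$, they obtain error at most four times the Hellinger modulus at $O(\log(n/\delta)/n)$, and they remark that this should extend to mixtures. Theorem 1.3 gives the sharp form of such a bound at high confidence. They also use densities with random supports to show that the two-point lower bound can be arbitrarily loose. Theorems 1.1 and 1.2 describe everything that can happen in that case. Our construction combines random supports with the idea of threshold secret sharing [Sha79]. For symmetric log-concave densities, Wang and Gao [WG26] attain the Hellinger modulus up to constants, even when $f$ is unknown.

The optimal exponent for fixed $f$ and $\epsilon$ as $n\to\infty$ is a classical topic [Sie78]. What is new in Theorem 1.3 is its uniformity in $f$, $n$ and $\delta$. Its estimator is a tournament in the style of Le Cam and Birgé [Bir83], using Huber's clipped likelihood ratios [Hub65]. For convex moment classes, van Parys and Zwart [PZ26] show that a two-point exponent is attained at every $n$. Location families are not convex, and Theorem 1.2(b) shows that they behave very differently.

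Kagan, Yu, Barron and Madiman [KYBM14] proved that $n$ times the variance of the Pitman estimator is nonincreasing. Theorem 1.2(a) is a counterpart for tail probabilities. Minsker [Min23] used overlapping subsamples to sharpen the median of means. Minima of maxima over subsamples appear in the shifted inverse mechanism from differential privacy and its black-box versions [FDY22; SS25], and we borrow that device. Tail bounds for functions of overlapping sets of variables go back to [Fin92; GLSS15].

We use the following result throughout.

**Fact 2.1** ([GLPV23, Theorem 1.2]). *The infimum defining $\delta_f(n,\epsilon)$ is attained by a translation-equivariant estimator.*

## 3 Monotonicity of the minimax error

Section 3.1 converts extra samples into confidence, proving Theorems 1.4 and 1.2(a). Section 3.2 converts confidence into accuracy, and combines the two conversions to prove Theorem 1.1(a).

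Both use the same notation. Given a statistic $T$ of $n$ samples and an integer $b$, split the available samples into $B$ disjoint blocks of size $\lceil n/b\rceil$. For $R\subseteq[B]$ with $|R|=b$, let $T_R$ be the value of $T$ on the first $n$ samples in those blocks. For $S\subseteq[B]$, let

$$u(S)=\max\{T_R: R\subseteq S,\ |R|=b\},$$

with $u(S)=-\infty$ if $|S|<b$.

### 3.1 Trading samples for confidence

A majority vote loses half of the exponent because it fails once half of the voters are wrong. We would like to accept an answer as soon as a tiny fraction of the voters support it. Ordinarily, two incompatible answers could then both be accepted. We prevent this by using sets of blocks as voters, in such a way that any two groups of supporters are positively correlated.

---

**Algorithm 1** Lossless boosting

Input: statistic $T$ of $n$ samples, $N\ge n$ samples, parameter $\gamma$

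1. Let $\alpha=\gamma/6$, $b=\lceil9\alpha^{-2}\log\frac1\alpha\rceil$, $B=\lfloor N/\lceil n/b\rceil\rfloor$ and $p=(1+\alpha)b/B$.
2. If $p\ge1$, return $T$ on the first $n$ samples.
3. Let $\pi$ be the law of a random set $S\subseteq[B]$ that contains each block independently with probability $p$.
4. Return $q=\min\{y:\pi(u(S)\le y)\ge\alpha\}$.

---

We need two standard inequalities.

**Fact 3.1** (Harris [Har60]). *If $\mathcal F$ and $\mathcal G$ are families of subsets of $[B]$, each closed under taking subsets, then $\pi(\mathcal F\cap\mathcal G)\ge\pi(\mathcal F)\pi(\mathcal G)$.*

**Fact 3.2** (Finner [Fin92]). *Let $Y_1,\dots,Y_B$ be independent. For each $S\subseteq[B]$, let $g_S\ge0$ be a function of $(Y_i)_{i\in S}$. If weights $w_S\ge0$ satisfy $\sum_{S\ni i}w_S=1$ for all $i$, then $\mathbb E\prod_Sg_S^{w_S}\le\prod_S(\mathbb Eg_S)^{w_S}$.*

*Proof of Theorem 1.4.* Take $K=b/\alpha$. Since $b\le\alpha n$ and $1/b\le\alpha$,

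$$\frac1p\ge\frac1{1+\alpha}\Big(\frac N{n+b}-\frac1b\Big)\ge(1-3\alpha)\frac Nn.\tag{1}$$

If $p\ge1$, then (1) gives $L\ge(1-\gamma)LN/n$ and we are done. So assume $p<1$. The size $|S|$ is binomial with mean $(1+\alpha)b$, and hence

$$\pi(|S|<b)\le e^{-\alpha^2b/4}<\alpha^2.\tag{2}$$

In particular $q$ is finite. Call $S$ *clean* if $T_R\in J$ for every $R\subseteq S$ of size $b$.

We first claim that $\pi(\text{clean})\ge\alpha$ implies $q\in J$. The clean sets and the sets with $u(S)\le q$ form two families that are closed under taking subsets, each of measure at least $\alpha$. By Fact 3.1 and (2), some $S$ with $|S|\ge b$ lies in both. Then $u(S)$ is a point of $J$ that is at most $q$. Next let $y$ be the largest of the values $T_R$ that lie in $J$. Every clean $S$ has $u(S)\le y$, so $q\le y$. Thus $q$ lies between two points of $J$, which proves the claim.

It remains to bound the probability, over the samples, that $\pi(\text{clean})<\alpha$. Let $g_S=1$ if $S$ is clean and $g_S=e^L$ otherwise. A union bound gives $\mathbb Eg_S\le1+\binom{|S|}b\le2^{|S|}$. The weights $w_S=\pi(\{S\})/p$ satisfy the condition of Fact 3.2, so

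$$\mathbb E\exp\Big(\frac Lp\,\pi(\text{not clean})\Big)\le2^{\sum_Sw_S|S|}=2^B\le e^{2b/p}.$$

By Markov's inequality, $b\le\alpha L$ and (1),

$$\Pr(q\notin J)\le\exp\Big(-\frac{(1-\alpha)L-2b}p\Big)\le\exp\Big(-(1-3\alpha)^2\frac{LN}n\Big)\le e^{-(1-\gamma)LN/n}.\qquad\square$$

*Proof of Theorem 1.2(a).* Apply Theorem 1.4 to the estimator of Fact 2.1, with $P=f^{(\mu)}$ and $J=[\mu-\epsilon,\mu+\epsilon]$ for each $\mu$. $\square$

### 3.2 Trading confidence for accuracy

For a Gaussian, dividing $\log\frac1\delta$ by $k$ divides the error by about $\sqrt k$. We show that every location family does at least this well, up to constants. An estimator with very high confidence can be made insensitive to each block of samples, and it then concentrates around its mean. This introduces a bias, but equivariance makes the bias a known constant.

**Proposition 3.3.** *For every density $f$ and all $1\le\ell\le L\le n$,*
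$$\epsilon_f(3n,e^{-\ell})\le7\sqrt{\ell/L}\;\epsilon_f(n,e^{-L}).$$

*Proof.* If $L\le49\ell$ the claim is immediate, so assume $L>49\ell$. Fix $\epsilon>\epsilon_f(n,e^{-L})$, and let $T$ be equivariant with $\Pr(|T-\mu|>\epsilon)\le e^{-L}$. Take $b=\lfloor L/3\rfloor\ge L/4$ and $B=2b$. The blocks use at most $2n+2b\le3n$ samples. Define

$$u_j=\min_{|S|=j}u(S)\quad(b\le j\le2b),\qquad U=\frac1b\sum_{j=b}^{2b-1}u_j.$$

The statistic $U$ is equivariant, so it suffices to study it at $\mu=0$. Define $\tilde u_j$ and $\tilde U$ in the same way after clipping $T$ to $[-\epsilon,\epsilon]$. A union bound over $R$ gives $\Pr(U\ne\tilde U)\le4^be^{-L}\le e^{-L/2}$.

Suppose two datasets $x,x'$ differ in only one block. Then $\tilde u_j(x')\le\tilde u_{j+1}(x)$. To see this, take the set attaining $\tilde u_{j+1}(x)$ and delete the differing block, or any block if that one is absent. Summing over $j$,

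$$\tilde U(x')-\tilde U(x)\le\frac{\tilde u_{2b}(x)-\tilde u_b(x)}b\le\frac{2\epsilon}b.$$

Let $\beta=\mathbb E\tilde U$. McDiarmid's inequality over the $2b$ blocks gives

$$\Pr(|U-\beta|>t)\le2e^{-bt^2/(4\epsilon^2)}+e^{-L/2}.$$

At $t=7\epsilon\sqrt{\ell/L}$ the right side is at most $3e^{-3\ell}\le e^{-\ell}$. So $U-\beta$ is the required estimator. $\square$

*Proof of Theorem 1.1(a).* Let $K$ be given by Theorem 1.2(a) with $\gamma=\frac12$, and fix $\epsilon>\epsilon_f(n,e^{-rn})$. Then $\delta_f(m,\epsilon)\le e^{-rm/2}$ for all $m\ge n$.

If $r'\ge r/8$, take $m=N$ to get $\epsilon_f(N,e^{-r'N})^2\le\epsilon^2\le8(r'/r)\epsilon^2$. Otherwise take $m=\lfloor N/3\rfloor\ge\max(n,N/4)$. Proposition 3.3 with sample size $m$, $L=rm/2$ and $\ell=r'N$ gives $\epsilon_f(N,e^{-r'N})^2\le392(r'/r)\epsilon^2$. In both cases $\mathcal I_f(N,r')\ge2r/(392\epsilon^2)$. $\square$

## 4 Realizing every monotone error curve

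We now prove the converses. Both come from one construction, which makes a location problem behave like Gaussian mean estimation with a prescribed random variance.

**Proposition 4.1.** *Let $\mathcal J:\{2,\dots,N\}\times(0,\infty)\to(0,\infty)$ be monotone and take finitely many values. Let $G\sim\mathcal N(0,1)$ and $\mathsf E\sim\mathrm{Exp}(1)$ be independent, and set*
$$\bar\delta(n,\epsilon)=\Pr\Big(|G|>\epsilon\sqrt{n\,\mathcal J(n,\mathsf E/n)}\Big).$$
*For every $\eta>0$ there is a density $f$ with $|\delta_f(n,\epsilon)-\bar\delta(n,\epsilon)|\le\eta$ for all $2\le n\le N$ and all $\epsilon>0$.*

### 4.1 Hiding information in a sample

An equivariant estimator amounts to a guess of the noise in the first sample, based on the differences between samples. We extend this view by attaching a discrete coordinate to the noise.

**Definition 4.2.** *Let $(Z,W)$ be a random element of $\mathbb R\times\mathbb Z_M$ such that $Z$ has a density, and let $(Z_i,W_i)_{i\le n}$ be i.i.d. copies. Their* differences *are $(Z_i-Z_1,W_i-W_1)_{i\le n}$. Let $\delta_{Z,W}(n,\epsilon)$ be the infimum of $\Pr(|\hat Z-Z_1|>\epsilon)$ over all randomized guesses $\hat Z$ based on the differences.*

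By Fact 2.1, this equals $\delta_f(n,\epsilon)$ when $M=1$ and $Z\sim f$. The next lemma says that the extra coordinate adds no generality, because it can be stored in the low-order digits of $Z$.

**Lemma 4.3.** *For every such $(Z,W)$, every $N$ and every $\xi>0$, there is a density $f$ such that, for all $n\le N$ and $\epsilon>0$,*
$$\delta_{Z,W}(n,\epsilon+\xi)-\xi\le\delta_f(n,\epsilon)\le\delta_{Z,W}(n,\epsilon)+\xi.$$

We also need to encode one message per sample, so that the differences reveal nothing below a threshold sample size and everything at the threshold.

**Lemma 4.4.** *Fix a finite set $\mathcal V$, an integer $m\ge2$ and $\xi>0$. For every large enough prime $M$ there are disjoint nonempty sets $A_v\subseteq\mathbb Z_M$, $v\in\mathcal V$, with union $A$, such that the following hold for all $v_1,\dots,v_n\in\mathcal V$ and independent $W_i\sim\mathrm{Unif}(A_{v_i})$.*

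*(a) If $n<m$, then $(W_i-W_1)_{i=2}^n$ is within total variation $\xi$ of uniform.*

*(b) If $n=m$, then with probability at least $1-\xi$, the tuple $(W_1,\dots,W_m)$ is the only one in $A^m$ with its differences.*

Both lemmas are proved in Appendix A. To *lock $v$ with threshold $m$* means to draw a uniform element of $A_v$ using fresh randomness. The locked value determines $v$, since the sets are disjoint.

### 4.2 The construction

We use two layers of locks. The first layer stores increasingly precise observations, and its threshold is never reached. The second layer occasionally stores a copy of a first-layer value. Once a single such value is known, the differences reveal the corresponding value for *every* sample.

*Proof of Proposition 4.1.* Let $J_0<\dots<J_h$ be the values of $\mathcal J$, and define $\iota(n,r)$ by $\mathcal J(n,r)=J_{\iota(n,r)}$. Fix a small $\xi>0$, and generate $(Z,W)$ as follows.

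1. Let $G^j$ be the value of a standard Brownian motion at time $1/J_j$, for $0\le j\le h$. Set $Z=G^0$.
2. For $1\le j\le h$, let $V^j$ be a finite-valued rounding of $G^0-G^j$, with error at most $\xi$ except with probability $\xi$. Let $P^j$ be $V^j$ locked with threshold $N+1$. Put $V^0=0$.
3. Draw $R\sim\mathrm{Exp}(1)$ independently. For $2\le m\le N$, let $Q^m$ be the tuple $(P^1,\dots,P^{\iota(m,R)})$ locked with threshold $m$.
4. Set $W=(P^1,\dots,P^h,Q^2,\dots,Q^N)$.

We use distinct primes for the different locks, so that $W$ lies in a cyclic group.

Take $n$ copies, indexed by $i$, and let $j^*=\iota(n,\min_iR_i)$. By monotonicity,

$$j^*=\max_i\iota(n,R_i)=\max_{i,\ m\le n}\iota(m,R_i).\tag{3}$$

With bars denoting averages over $i$,

$$Z_1=(Z_1-\bar Z)+\overline{G^0-G^{j^*}}+\overline{G^{j^*}}.\tag{4}$$

Given the $R_i$, the last term is $\mathcal N(0,1/(nJ_{j^*}))$. Also $\min_iR_i$ has the law of $\mathsf E/n$. Hence the last term exceeds $\epsilon$ in absolute value with probability $\bar\delta(n,\epsilon)$.

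*Upper bound.* By Lemma 4.4(b), except with probability $\xi$ the differences reveal the message in every $Q_i^n$. By (3), the longest message gives $j^*$, together with $P_i^1,\dots,P_i^{j^*}$ for some $i$. The differences then give these values for every $i$, and hence every $V_i^{j^*}$. Guess $\hat Z=(Z_1-\bar Z)+\overline{V^{j^*}}$. By (4),

$$\delta_{Z,W}(n,\epsilon+\xi)\le\bar\delta(n,\epsilon)+(Nh+1)\xi.$$

*Lower bound.* Consider an observer who sees all the $R_i$, the differences of the $Z_i$, and $G_i^0-G_i^j$ for all $i$ and all $j\le j^*$. This observer can generate $P_i^j$ for $j\le j^*$. By (3), the observer can then also generate $Q_i^m$ for $m\le n$.

For $m>n$, Lemma 4.4(a) says that the differences of the $Q_i^m$ are within $\xi$ of uniform, conditionally on all other variables. Replace them by independent uniform variables. After this, nothing else depends on the $P_i^j$ with $j>j^*$, so their differences can be replaced in the same way. Thus the observer can simulate all the differences, and their joint law with $Z_1$ is correct to within total variation $(N+h)\xi$.

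Now condition on the $R_i$. The observer's data are a function of two things: Brownian increments after time $1/J_{j^*}$, and the differences of the $G_i^{j^*}$. These are jointly independent of $\overline{G^{j^*}}$. The observer knows the first two terms of (4), so the conditional law of $Z_1$ is Gaussian with variance $1/(nJ_{j^*})$. The best guess is its mean, and therefore

$$\delta_{Z,W}(n,\epsilon)\ge\bar\delta(n,\epsilon)-(N+h)\xi.$$

The function $\bar\delta(n,\cdot)$ is uniformly continuous on $[0,\infty)$, equals $1$ at $0$, and does not depend on $\xi$. Applying Lemma 4.3 and taking $\xi$ small completes the proof. $\square$

*Proof of Theorem 1.2(b).* For $H>1$, let $\mathcal J(n,r)=H$ if $r<e_n$ and $\mathcal J(n,r)=1/H$ otherwise. This function is monotone. As $H\to\infty$, we have $\bar\delta(n,\epsilon)\to\Pr(\mathsf E\ge ne_n)=e^{-ne_n}$. Apply Proposition 4.1 with $H$ large and a small enough additive error. $\square$

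*Proof of Theorem 1.1(b).* Apply Proposition 4.1 with $\eta=e^{-N}/2$ to

$$\mathcal J'(n,r)=\mathcal J\big(n,\min(2,\lceil Nr\rceil/N)\big),$$

which is monotone and takes finitely many values. Let $L=rn\in[8,N]$.

First take $\epsilon^2=4r/\mathcal J(n,2r)$. If $\mathsf E\le L+1$, then $\mathcal J'(n,\mathsf E/n)\ge\mathcal J(n,2r)$. Using $\Pr(|G|>z)\le e^{-z^2/2}$, we get

$$\delta_f(n,\epsilon)\le e^{-L-1}+e^{-2L}+\eta\le e^{-L}.$$

So $\mathcal I_f(n,r)\ge\frac12\mathcal J(n,2r)$.

Next take $\epsilon^2=r/(2\mathcal J(n,r/2))$. If $\mathsf E\ge L/2$, then $\mathcal J'(n,\mathsf E/n)\le\mathcal J(n,r/2)$. Using $\Pr(|G|>z)\ge2e^{-z^2}$ for $z\ge2$, we get

$$\delta_f(n,\epsilon)\ge e^{-L/2}\Pr\big(|G|>\sqrt{L/2}\big)-\eta>e^{-L}.$$

So $\mathcal I_f(n,r)\le4\mathcal J(n,r/2)$. $\square$

## 5 The Chernoff limit

It remains to prove Theorem 1.3. Monotonicity turns the classical asymptotic lower bound into a finite-sample one. The matching upper bound comes from a tournament.

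### 5.1 Lower bound

**Fact 5.1** (Chernoff [Che52]). *The smallest sum of the two error probabilities for testing $f$ against $f^{(t)}$ from $N$ samples is $e^{-N(C_f(t)+o(1))}$ as $N\to\infty$.*

*Proof of the lower bound in Theorem 1.3.* Suppose $\delta_f(n,\epsilon)\le e^{-rn}$, where $n\ge rn\ge K$. Theorem 1.2(a) with parameter $\gamma/2$ gives $\delta_f(N,\epsilon)\le e^{-(1-\gamma/2)rN}$ for all $N\ge n$. An estimator with accuracy $\epsilon$ distinguishes $f$ from $f^{(t)}$ whenever $t>2\epsilon$. By Fact 5.1, $C_f(t)>(1-\gamma)r$ for all such $t$. Hence $\omega_f((1-\gamma)r)\le\epsilon$. $\square$

### 5.2 Upper bound

Fix $\epsilon>\omega_f((1+\gamma)r)$. Since $C_f$ is even, $C_f(t)>(1+\gamma)r$ whenever $|t|\ge2\epsilon$.

Let $k=k_f(r/K)$. By truncating and renormalizing an approximating mixture, we obtain a density $g=g_1+\dots+g_k$ with $\|f-g\|_1\le2r/K$, where each $g_j$ is nonnegative, bounded and unimodal.

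Set $\alpha=\gamma/28$ and $\kappa=\alpha^{-1}\log(2/\alpha^2)$. For $a,b\ge0$, let $\mathrm{cl}(a,b)$ be $\log(b/a)$ clipped to $[-\kappa,\kappa]$, with $\mathrm{cl}(0,0)=0$. Write $\psi_t(x)=\mathrm{cl}(g(x),g(x-t))$.

---

**Algorithm 2** Clipped likelihood tournament

Input: samples $x_1,\dots,x_n$, density $g$, accuracy $\epsilon$

1. Let $\Theta$ be the set of $\theta$ such that $\sum_i\mathrm{cl}(g(x_i-\theta),g(x_i-\theta'))<0$ for almost every $\theta'$ with $|\theta'-\theta|>2\epsilon$.
2. Return $\hat\mu=\epsilon+\operatorname{ess\,inf}\Theta$, or $x_1$ if $\Theta$ is a null set.

---

The following lemma, proved in Appendix B, says that clipping and approximation barely affect a single comparison.

**Lemma 5.2.** *Let $K$ be large enough in terms of $\gamma$. For each $|t|\ge2\epsilon$ there is $\lambda\in(0,1)$ with $\mathbb E_{X\sim f}\,e^{\lambda\psi_t(X)}\le e^{-(1+\gamma/2)r}$.*

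*Proof of the upper bound in Theorem 1.3.* The estimator is equivariant, so take $\mu=0$.

Since $\mathrm{cl}$ is antisymmetric, Fubini's theorem shows that the pairs in $\Theta^2$ more than $2\epsilon$ apart form a null set. So for every dataset, almost all of $\Theta$ lies within $\epsilon$ of $\hat\mu$. By equivariance, the set of datasets with $0\in\Theta$ and $|\hat\mu|>\epsilon$ meets each line parallel to $(1,\dots,1)$ in a null set, and so has probability zero. It therefore suffices to bound $\Pr(0\notin\Theta)$.

We reduce to finitely many comparisons, each determined by a single sample. For a point $x$, let $\mathcal T(x)$ consist of $\pm2\epsilon$ and the finite endpoints of the intervals

$$\Big\{t:\ g_j(x-t)>\frac{l\,e^{-\kappa}g(x)}{kn}\Big\},\qquad 1\le j\le k,\quad1\le l\le\lceil kne^{2\kappa}\rceil.$$

Then $|\mathcal T(x)|\le6k^2ne^{2\kappa}$.

On any open interval that avoids $\mathcal T(x)$, the function $t\mapsto\psi_t(x)$ varies by at most $1/n$. Indeed, it is constant there if $g(x)=0$, or if some $g_j(x-t)$ exceeds the top level. Otherwise $g(x-t)/g(x)$ varies by at most $e^{-\kappa}/n$, and the clipped logarithm is $e^\kappa$-Lipschitz.

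Suppose $0\notin\Theta$. Then there is $t\notin\bigcup_i\mathcal T(X_i)$ with $|t|>2\epsilon$ and $\sum_i\psi_t(X_i)\ge0$. Move from $t$ toward the origin, and let $s$ be the first point of $\bigcup_i\mathcal T(X_i)$ reached, say $s\in\mathcal T(X_i)$. Note that $|s|\ge2\epsilon$.

The functions $g$ and $\mathbb 1[g>0]$ have countably many discontinuities, and $\mathcal T(X_i)$ is independent of the other samples. So almost surely, $t\mapsto\psi_t(X_j)$ is continuous at $s$ for every $j\ne i$. Consequently

$$\sum_{j\ne i}\psi_s(X_j)\ge-\kappa-1.$$

Condition on $X_i$ and fix $s\in\mathcal T(X_i)$ with $|s|\ge2\epsilon$. By Lemma 5.2 and Markov's inequality, this event has probability at most $e^{\kappa+1}e^{-(1+\gamma/2)r(n-1)}$. A union bound over $i$ and $s$ gives

$$\Pr(0\notin\Theta)\le6k^2n^2e^{3\kappa+3}\,e^{-(1+\gamma/2)rn}.$$

This is at most $e^{-rn}$ when $rn\ge K\log(3nk)$ and $K$ is large enough in terms of $\gamma$. $\square$

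## A Missing details from Section 4

*Proof of Lemma 4.3.* Let $p_w(z)$ be the joint density of $(Z,W)$. By continuity of translation in $L^1$, we can choose $0<\tau\le\xi/2$ such that

$$\sum_w\|p_w-p_w(\cdot-s)\|_1\le\xi/N\qquad\text{for all }|s|\le\tau.\tag{5}$$

Draw $U\sim\mathrm{Unif}[0,\frac14]$ independently, and let $Y=\tau(W+U)/M\in\mathbb R/\tau\mathbb Z$. Let

$$X=Z+\big((Y-Z)\bmod\tau\big),$$

which is the point of $[Z,Z+\tau)$ congruent to $Y$. Since $X\bmod\tau$ has a density, so does $X$. Call this density $f$.

*Upper bound.* Suppose we are given the differences of the $X_i$. Reducing modulo $\tau$, multiplying by $M/\tau$ and rounding recovers the differences of the $W_i$. Draw independent $V_i\sim\mathrm{Unif}[0,\tau)$, and put $Z_i'=X_i-V_i$.

Conditionally on $U_i$, the joint density of $(Z_i',W_i)$ is obtained by averaging each $p_w$ over the cells of a grid of width $\tau$. At a point $z$, this average differs from $p_w(z)$ by at most $\tau^{-1}\int_{-\tau}^\tau|p_w(z-s)-p_w(z)|\,ds$. By (5), $(Z_i',W_i)$ is within total variation $\xi/N$ of $(Z,W)$.

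We know the differences of the $(Z_i',W_i)$. So we can apply any guessing rule for $(Z,W)$ to them, and add $V_1$ to obtain a guess of $X_1$. The failure probability increases by at most $\xi$.

*Lower bound.* Suppose we are given the differences of the $(Z_i,W_i)$. Draw the $U_i$ ourselves, so that we know each $Y_i-Y_1$. Draw $D\sim\mathrm{Unif}[0,\tau)$ independently, and let $s=(Y_1-Z_1-D)\bmod\tau$. We do not know $s$, but it is uniform on $[0,\tau)$ and independent of all the $(Z_i,W_i,U_i)$. Define

$$X_i'=Z_i+s+\big((Y_i-Z_i-s)\bmod\tau\big).$$

Conditioning on $s$ and using (5), the law of $(X_i')_{i\le n}$ is within total variation $\xi$ of that of $n$ samples from $f$. Moreover,

$$Y_i-Z_i-s\equiv(Y_i-Y_1)-(Z_i-Z_1)+D\pmod\tau,$$

so we can compute the differences of the $X_i'$. We can therefore guess $X_1'$ to within $\epsilon$, except with probability $\delta_f(n,\epsilon)+\xi$. Finally, $|X_1'-Z_1|\le2\tau\le\xi$. $\square$

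*Proof of Lemma 4.4.* Let $\beta=M^{-1/(m-1/2)}$. Independently for each element of $\mathbb Z_M$, place it in $A_v$ with probability $\beta$ for each $v$, and in no set with the remaining probability. All limits are as $M\to\infty$. Since $\beta M\to\infty$, with probability $1-o(1)$ every $A_v$ has size $(1+o(1))\beta M$. There are finitely many tuples $(v_i)$ of length at most $m$, so it suffices to show that each claim holds with probability $1-o(1)$ for a fixed tuple.

(a) For $d=(0,d_2,\dots,d_n)$, let $N_d$ count the $s\in\mathbb Z_M$ with $s+d_i\in A_{v_i}$ for all $i$. The differences equal $d$ with probability

$$P(d)=\frac{N_d}{\prod_i|A_{v_i}|}=(1+o(1))\,M^{1-n}\cdot\frac{N_d}{M\beta^n}.$$

All but an $o(1)$ fraction of the tuples $d$ have distinct entries. For such a $d$, the count $N_d$ is a sum of $M$ indicators of mean $\beta^n$, each correlated with at most $n^2$ of them. Hence

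$$\mathbb E\Big|\frac{N_d}{M\beta^n}-1\Big|\le\frac n{\sqrt{M\beta^n}}=o(1),$$

where we used $n\le m-1$. So the total variation distance $\sum_d(M^{1-n}-P(d))_+$ tends to $0$ in probability.

(b) Fix $w\in\mathbb Z_M^m$ with distinct entries, and condition on $w_i\in A_{v_i}$ for all $i$. Call $w$ *ambiguous* if for some $s\ne0$ every $w_i+s$ lies in $A$.

For all but at most $m^2$ values of $s$, none of the points $w_i+s$ is an entry of $w$. For each remaining $s\ne0$, at least one of them is not an entry of $w$, because $M$ is a prime larger than $m$. So the conditional probability that $w$ is ambiguous is at most

$$M(|\mathcal V|\beta)^m+m^2|\mathcal V|\beta=o(1).$$

The expected number of ambiguous tuples in $\prod_iA_{v_i}$ with distinct entries is therefore $o((\beta M)^m)$. Tuples with a repeated entry form an $o(1)$ fraction of this product. Markov's inequality completes the proof. $\square$

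## B Missing details from Section 5

*Proof of Lemma 5.2.* Let $c=(1+\gamma)r\le2$, and write

$$\Lambda(\lambda)=-\log\int f^{1-\lambda}(f^{(t)})^\lambda.$$

By Hölder's inequality, $\Lambda$ is nonnegative and concave on $(0,1)$, or else identically infinite. Choose $\lambda_0$ with $\Lambda(\lambda_0)>c$, and set $\lambda=(1-2\alpha)\lambda_0+\alpha\in[\alpha,1-\alpha]$. Concavity gives $\Lambda(\lambda)\ge c'$, where $c'=(1-2\alpha)c$.

We first account for clipping. Let $\rho=e^{-\Lambda(\lambda)}$, and let $q$ be the probability under $f$ of the set where $f^{(t)}<e^{-\kappa}f$. The integrand below is nonnegative by the AM-GM inequality. Restricting it to that set and using $e^{-\alpha\kappa}=\alpha^2/2$,

$$1-\rho=\int\Big[(1-\lambda)f+\lambda f^{(t)}-f^{1-\lambda}(f^{(t)})^\lambda\Big]\ge(\alpha-e^{-\alpha\kappa})\,q\ge\frac{\alpha q}2.$$

Let $F(a,b)=a\,e^{\lambda\,\mathrm{cl}(a,b)}$. Clipping increases the likelihood ratio only on the same set, so

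$$\int F(f,f^{(t)})\le\rho+e^{-\alpha\kappa}q\le\rho+\alpha(1-\rho)\le e^{-c'}\big(1+\alpha(e^{c'}-1)\big)\le e^{-(1-6\alpha)c}.$$

The last step uses $e^{c'}-1\le4c'$ for $0\le c'\le2$.

We now replace $f$ by $g$. The function $F$ is continuous on $[0,\infty)^2$, and on each of its three smooth pieces both partial derivatives lie in $[0,e^\kappa]$. Since also $e^{\lambda\psi_t}\le e^\kappa$,

$$\mathbb E_{X\sim f}\,e^{\lambda\psi_t(X)}\le\int F(g,g^{(t)})+e^\kappa\|f-g\|_1\le\int F(f,f^{(t)})+3e^\kappa\|f-g\|_1.$$

Recall that $\|f-g\|_1\le2c/K$. For $K\ge6e^{\kappa+2}/\alpha$, the right side is at most $e^{-(1-6\alpha)c}(1+\alpha c)\le e^{-(1-7\alpha)c}$. Finally, $(1-7\alpha)c=(1-\gamma/4)(1+\gamma)r\ge(1+\gamma/2)r$. $\square$
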